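# Reliable Outbreak Detection in Undirected Networks with Doubly Logarithmic Budget Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must we spend on sensors if only one outbreak in a million may go unnoticed? And how much of that sum is lost because the best placement is hard to compute?

We study these questions for independent cascades that start at a single node of an undirected network with $n$ nodes. Sensor costs are arbitrary. Suppose some placement of cost $B$ misses an outbreak with probability at most $\delta$. Greedy selection can need a budget of order $B\log(1/\delta)$ to come close to $\delta$. On directed networks this overhead is unavoidable unless P = NP.

We show that on undirected networks the overhead is exponentially smaller. Our algorithm reaches miss probability $(1+\varepsilon)\delta$ at cost $O(B(\log\log(1/\delta)+\log(1/\varepsilon)))$. Using the recently proved Kozma–Nitzan inequality, we also meet a separate target for every source, up to a constant factor. If the targets are at least $\delta$ and attainable at cost $B$, this costs $O(B\log\log(n/\delta))$.

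With simulated outbreaks, the algorithms run in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. If estimates of miss probabilities are supplied, the dependence on $1/\delta$ is polylogarithmic. For algorithms of this second kind, we show that the doubly logarithmic overhead is optimal unless P = NP.

**Keywords:** Sensor placement; Independent cascades; Percolation; Submodular cover.

## 1. INTRODUCTION

We consider the problem of monitoring a network so that almost no outbreak escapes detection. A health agency, for example, can test individuals in a contact network. Some people are costly to reach, some cannot be tested at all, and a cheap test is less accurate than an expensive one. The agency wants a plan that misses very few outbreaks and costs as little as possible.

Leskovec et al. [16] formulated such tasks as minimizing an expected penalty under a budget, with a different cost for each sensor. For their detection likelihood objective, the penalty is the probability of a miss. They then passed to the *reduction* in penalty, which is submodular, and approximated it with the greedy algorithm CELF.

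A guarantee on the reduction says little when misses must be rare. If the best placement detects 99.9999% of outbreaks, one that detects 64% is within the factor $1-1/e$, yet it misses 360,000 times as many.

The usual remedy is to spend more. Each further $B$ spent greedily shrinks the gap to the best placement of cost $B$ by a constant factor [21, 9]. Approaching miss probability $\delta$ in this way multiplies the budget by about $\ln(1/\delta)$. We call this multiplier the *overhead*. Submodularity alone cannot improve it, since the directed problem contains set cover.

In this paper, we show that symmetric, independent transmission allows a much smaller overhead, on any graph and with any edge probabilities and costs. Our contributions are:

- We prove a structural property of undirected cascades. As the rest of the placement varies, a sensor of small marginal value can be decisive only for a fixed set of sources of small total weight (Theorem 1).
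- We give an algorithm that reaches miss probability $(1+\varepsilon)\delta$ with overhead $O(\log\log(1/\delta)+\log(1/\varepsilon))$, for any distribution of the source (Theorem 2).
- We give a variant that meets individual targets of at least $\delta$ at all sources, up to a constant factor, with overhead $O(\log\log(n/\delta))$ (Theorem 3). This covers an adversarially chosen source.
- We show that overhead $\Omega(\log\log(1/\delta))$ is necessary for algorithms polynomial in $n$ and $\log(1/\delta)$, unless P = NP, even when placements are easy to evaluate (Theorem 4).

All proofs are in the Appendix.

## 2. RELIABLE OUTBREAK DETECTION

### 2.1 Problem statement

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. Each edge $e$ is *live* independently with probability $p_e$. An outbreak from source $v$ reaches the set $C_v$ of nodes joined to $v$ by live paths. This is the independent cascade model [11] with symmetric probabilities. Edges with $p_e=1$ can be contracted, so we assume $p_e<1$.

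A sensor at $v$ costs $c(v)\in[0,\infty]$, and a placement $A\subseteq V$ costs $c(A)=\sum_{v\in A}c(v)$. An imperfect sensor is modeled by a pendant node whose edge probability is the sensor's accuracy. We write $A+o$ for $A\cup\{o\}$.

For a probability distribution $w$ on sources, the *miss probabilities* of $A$ are

$$q_v(A)=\Pr(C_v\cap A=\emptyset),\qquad \pi(A)=\sum_v w_v\,q_v(A).$$

We are given a budget $B>0$ and a level $0<\delta\le1/16$. We assume that some unknown placement $O$ has $c(O)\le B$ and $\pi(O)\le\delta$, and we seek a cheap placement with miss probability close to $\delta$. Throughout, $D=\lceil\ln(1/\delta)\rceil$.

### 2.2 Evaluating placements

Our algorithms access the network only through estimates $\hat q_v(A)\in[0,1]$ satisfying

$$|\hat q_v(A)-q_v(A)|\le\zeta\,(q_v(A)+\delta). \tag{1}$$

Here $1/\zeta$ is polynomial in $n$, $D$ and $1/\varepsilon$. A hat on any other quantity means that it is computed from these estimates.

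The estimates can always be obtained by simulation. By Hoeffding's inequality and a union bound, $O(n/(\zeta\delta)^2)$ samples of the live edges give (1) for all $v$ and $A$ at once, with probability at least $1-2^{-n}$.

### 2.3 Properties of the miss probability

We measure the value of a sensor $o$ to a source $v$ by the fraction of the remaining misses that it removes:

$$x_v(o\mid A)=\Pr(o\in C_v\mid C_v\cap A=\emptyset).$$

We set $x_v(o\mid A)=0$ if $v\in A$. Then $q_v(A+o)=q_v(A)(1-x_v(o\mid A))$, and the marginal gain of $o$ is

$$\Delta_o(A)=\pi(A)-\pi(A+o)=\sum_v w_v\,q_v(A)\,x_v(o\mid A).$$

We use two known facts from percolation theory. Part (a) is due to van den Berg and Kahn [4]. Part (b) follows from Lemma 2 of Kozma and Nitzan [14].

**LEMMA 1.** *(a) If $A\subseteq A'$, then $x_v(o\mid A)\ge x_v(o\mid A')$.*

*(b) For any nodes $o,a_0,\dots,a_m$, not necessarily distinct,*
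$$\sum_{i=0}^m x_{a_i}\big(o\mid\{a_j:j\ne i\})\le1.$$

Part (a) says that diminishing returns hold for the *logarithm* of the miss probability. For a single source, greedy selection on this logarithm already has doubly logarithmic overhead. With many sources, it serves most of them and can leave the rest unprotected. In a set cover instance, serving the rest may be as expensive as the original problem.

To rule this out, define the *territory* $W(o,s)$ of a sensor $o$ at scale $s>0$. It consists of the sources $v$ for which **some** placement $A$ satisfies

$$x_v(o\mid A)\ge\tfrac12\quad\text{and}\quad\Delta_o(A)\le s\,q_v(A).$$

**THEOREM 1.** *In an undirected network, $w(W(o,s))\le16s$ for every node $o$ and every $s>0$.*

For one fixed placement, the sources meeting both conditions clearly have weight at most $2s$. The theorem says that taking the union over all $2^n$ placements raises this bound by only a constant factor. This is false in directed networks. If $N$ equally likely sources each point to $o$ with probability one, then $W(o,1/N)$ contains them all.

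## 3. PROPOSED ALGORITHM

CELF returns the better of two greedy solutions. One ranks sensors by gain, and the other by gain per unit cost. Both can fail on very simple undirected networks.

Take $m=\lceil\log_2(1/\delta)\rceil$ disjoint stars. Each center has source weight $1/m$ and cost 1. Each star has one leaf of cost $1/m$ with edge probability $1-\delta$, and $3m$ leaves of cost $1/(3m)$ with edge probability $1/2$. The accurate leaves cost $B=1$ in total and miss with probability $\delta$.

Now give CELF an integer budget $\alpha\le m/2$. The first rule buys $\alpha$ centers and misses at least half of the outbreaks. The second buys only cheap leaves and misses with probability $8^{-\alpha}$. So CELF needs overhead $\Omega(\log(1/\delta))$ to reach $2\delta$.

### 3.1 Bounds for the algorithm

Our algorithm, LFS (Logarithmic Forward Selection), first works on a logarithmic scale, where accurate sensors receive their full credit. It keeps a tolerance $t_v\ge\delta$ for each source and uses

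$$h_v(A)=\max\{q_v(A)/t_v,\;1\}.$$

A *greedy step on $F$* adds to $A$ the node $v\notin A$ with $c(v)\le B$ that maximizes $(\hat F(A)-\hat F(A+v))/c(v)$. All placements contain $A_0=\{v:c(v)\le B/n\}$, which costs at most $B$.

> **Algorithm 1: LFS**
>
> Set $T=80D^3$, $\zeta=\varepsilon/(200nT)$, and $t_v=\delta$ for all $v$. For $r=1,\dots,T$:
>
> 1. Starting from $A_0$, take greedy steps on $\Phi(A)=\sum_v w_vt_v\ln h_v(A)$ until $\hat\Phi\le\delta$. Call the result $A_r$.
> 2. Let $J_r=\{v:\hat h_v(A_r)>e\}$. Multiply $t_v$ by $e$ for each $v\in J_r$.
> 3. Starting from $A_r$, take greedy steps on $\pi$ until $\hat\pi\le(1+\varepsilon/2)\delta$.
>
> Return the cheapest placement obtained in Step 3.

**THEOREM 2.** *Let $0<\varepsilon\le1$. Suppose that, in an undirected network with arbitrary costs, some placement of cost at most $B$ has miss probability at most $\delta$. Given estimates satisfying (1), LFS returns a placement $A$ with*

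$$\pi(A)\le(1+\varepsilon)\delta\quad\text{and}\quad c(A)=O\Big(B\Big(\ln\ln\frac1\delta+\ln\frac1\varepsilon\Big)\Big).$$

*It uses $O(n^3D^3)$ estimates. The implied constants are absolute.*

We say that the sources in $J_r$ *fail* in round $r$. Step 2 ensures that each source fails in few rounds. Territories do not depend on the placement, so in some round the failures overlap them only slightly.

In that round, either a sensor of very high gain per unit cost is available, or much of the remaining miss probability is covered by $O$ many times over. In both cases, Step 3 shrinks the *logarithm* of $\pi(A)/\delta$ geometrically, until this ratio is polynomial in $D$.

### 3.2 Bounds for every source

A small average can hide sources that are never detected, and a malicious intruder would choose one of them. We therefore also allow each source $v$ its own target $\tau_v$.

**THEOREM 3.** *Let $\tau_v\in[\delta,1]$ for all $v$. Suppose that, in an undirected network with arbitrary costs, some placement $O$ has $c(O)\le B$ and $q_v(O)\le\tau_v$ for all $v$. Given estimates satisfying (1), we can find in time polynomial in $n$ and $D$ a placement $A$ with*

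$$q_v(A)\le18\,\tau_v\ \text{ for all }v,\qquad c(A)=O\big(B\ln\ln(n/\delta)\big).$$

The algorithm, given in Appendix D, treats sources that are already well protected as free sensors for the others. This is justified by the following inequality, valid for any nodes $v,b$ and any nonempty node set $Z$ in a finite undirected network:

$$\Pr(b\in C_v)\ \ge\ \Pr(C_v\cap Z\neq\emptyset)\cdot\min_{a\in Z}\Pr(b\in C_a). \tag{2}$$

Kozma and Nitzan conjectured (2) [14, Conjecture 1]. It was proved in 2026, first with machine assistance and then by Blanc-Renaudie and by Gouéré; see [2, Section 1.3] for the history. Only Theorem 3 uses it.

### 3.3 Lower bounds for any algorithm

On directed networks, logarithmic overhead is necessary. Take a set cover instance with $m$ elements. Make the elements equally likely sources of infinite cost, and give each an arc of probability one to every set containing it. Sets cost 1. With $\delta=1/(3m)$, any placement with miss probability at most $2\delta$ is a cover. By [8], overhead $(1-o(1))\ln(1/\delta)$ is needed unless P = NP.

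On undirected networks, the double logarithm remains.

**THEOREM 4.** *There is a constant $a>0$ such that, unless P = NP, no algorithm with running time polynomial in the input length (with $\delta$ written in binary) can do the following: given an undirected network in which some placement of cost $B$ has miss probability at most $\delta$, find $A$ with*

$$\pi(A)\le2^n\delta\quad\text{and}\quad c(A)\le aB\ln\ln(1/\delta).$$

*This holds even for a single source, with $\delta\le1/n$, on networks where every $q_v(A)$ can be computed in polynomial time to relative error $2^{-n}$.*

Thus, when estimates are supplied and $\varepsilon$ is fixed, the overheads in Theorems 2 and 3 are optimal up to a constant factor. The hard instances have unequal costs and exponentially small $\delta$. The theorem does not exclude a better algorithm that uses time polynomial in $1/\delta$ for more than simulation.

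## 4. DISCUSSION AND RELATED WORK

### 4.1 Relationship to influence maximization

For uniform $w$, the quantity $n\pi(A)$ is the expected number of nodes that the seed set $A$ fails to influence [11]. Suppose seeds of cost $B$ leave at most $s$ nodes uninfluenced in expectation, where $1\le s\le n/16$. Theorem 2 finds, in randomized polynomial time, seeds of cost $O(B\log\log(n/s))$ that leave at most $1.01s$. The corresponding bound of Goyal et al. [9], which also covers directed networks, is $O(B\log(n/s))$.

Khanna and Lucier [12] used undirectedness to improve the ratio $1-1/e$ by a constant. De Azevedo and Hennebelle [2] used percolation inequalities, including (2), to bound adaptivity gaps. These results concern the influenced population and give no relative guarantee on the remainder.

### 4.2 Related work

**Sensor placement.** Krause et al. [15] optimize the worst of several submodular objectives by truncating and summing them. Their overhead is logarithmic in the number of objectives, which here is the number of sources. Heavey et al. [10] minimize detection delay directly, within a factor $O(\log n)$ and with overhead $O(\log^2n)$. Our results do not address delay.

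**Source location.** When edge failures are very rare, miss probabilities are governed by minimum cuts, and our problem approaches source location. On undirected graphs, that problem is polynomial for equal costs or equal demands [1], and logarithmically hard in general [19, 6]. Kortsarz and Nutov [13] give a ratio linear in the largest demand, which plays the role of $D$. Theorem 4 adapts this known type of hardness to cascades, using the classical simulation of arcs by undirected edges [18]. The additional point is that its instances are easy to evaluate.

**Covering and reweighting.** Greedy covering of truncated submodular functions goes back to Wolsey [21]. Reweighting violated constraints is standard in geometric set cover [5]. Varadarajan's quasi-uniform sampling [20] also handles arbitrary costs by making each item unlikely to be needed. The equilibrium distributions in Appendix D resemble the stable lotteries of Cheng et al. [7].

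## 5. CONCLUSIONS

We studied the probability of missing an independent cascade when sensors have arbitrary costs. The overhead needed to approach a feasible level $\delta$ falls from order $\log(1/\delta)$ on directed networks to order $\log\log(1/\delta)$ on undirected ones. Unless P = NP, the latter is optimal for algorithms polynomial in $n$ and $\log(1/\delta)$ that are supplied with estimates.

Our analysis covers eventual detection of outbreaks with a single source. It does not cover deadlines or the population affected. We have not optimized the constants or evaluated the algorithms experimentally.

## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

We use the following result [3, Theorem 1.3]. If $v\notin A$, then conditionally on $C_v\cap A=\emptyset$, any two increasing functions of $C_v$ have nonnegative covariance.

**Proof of Lemma 1.** (a) We may assume $v\notin A'$. Conditionally on $C_v\cap A=\emptyset$, the increasing event $o\in C_v$ and the decreasing event $C_v\cap A'=\emptyset$ have nonpositive covariance. This is the claim.

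(b) Let $S=\{a_0,\dots,a_m\}$. The terms of repeated nodes vanish, so it suffices to bound $\sum_{a\in S}x_a(o\mid S\setminus\{a\})$.

Let $\mathcal M$ be the event that no two nodes of $S$ are joined by a live path. It has positive probability. Fix $a\in S$, and let $f(C)$ be the probability that no two nodes of $S\setminus\{a\}$ are joined by a live path avoiding $C$. This function is increasing in $C$. It equals $\Pr(\mathcal M\mid C_a=C)$ whenever $C\cap S=\{a\}$.

Apply the cited result to $f(C_a)$ and the indicator of $o\in C_a$, conditionally on $C_a\cap S=\{a\}$. This gives

$$x_a(o\mid S\setminus\{a\})\le\Pr(o\in C_a\mid\mathcal M).$$

On $\mathcal M$ the events $o\in C_a$ are disjoint, so the sum is at most 1. ∎

Part (a) gives $q_v(A\cup O)\ge q_v(A)\prod_{o\in O}(1-x_v(o\mid A))$. Also, $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Hence, if $v\notin A$ and $x_v(o\mid A)\le1/2$ for all $o\in O$, then

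$$\sum_{o\in O}x_v(o\mid A)\ \ge\ \frac12\ln\frac{q_v(A)}{q_v(O)}. \tag{3}$$

**Proof of Theorem 1.** Let $m=\lfloor1/(4s)\rfloor$, and let $S$ be the set of $m$ independent samples from $w$. By Lemma 1(b) and symmetry among $m+1$ samples,

$$\sum_v w_v\,\mathbb E_S\,x_v(o\mid S)\le\frac1{m+1}\le4s.$$

It therefore suffices to show that $\mathbb E_S\,x_v(o\mid S)\ge1/4$ for every $v\in W(o,s)$.

Let $A$ be a placement witnessing $v\in W(o,s)$. Let $\mathcal E$ be the event that $o\in C_v$ and $C_v\cap A=\emptyset$. For each fixed $S$, Lemma 1(a) gives

$$x_v(o\mid S)\ge x_v(o\mid A\cup S)\ge\frac{\Pr(\mathcal E,\ C_v\cap S=\emptyset)}{q_v(A)}.$$

Since the network is undirected, $\Delta_o(A)=\mathbb E[w(C_o)\mathbf 1\{C_o\cap A=\emptyset\}]$, and $C_v=C_o$ on $\mathcal E$. Thus $\mathbb E[w(C_v)\mathbf 1_{\mathcal E}]\le\Delta_o(A)$. A fixed set $C$ meets $S$ with probability at most $m\,w(C)$. Averaging over $S$ yields

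$$\mathbb E_S\,x_v(o\mid S)\ge\frac{\Pr(\mathcal E)-m\Delta_o(A)}{q_v(A)}\ge\frac12-ms\ge\frac14.\qquad∎$$

### B. Greedy steps

Say that $F$ *has rate* $\gamma>0$ at $A$ if some $o\in O\setminus A$ satisfies $F(A)-F(A+o)\ge\gamma c(o)/B$.

Suppose $F$ is nonincreasing and has diminishing returns. Then the gains of the nodes of $O\setminus A$ sum to at least $F(A)-F(O)$. So $F$ has rate $F(A)-F(O)$ whenever this is positive. This applies to $\pi$. It also applies to nonnegative combinations of the functions $\ln h_v$, because

$$\ln h_v(A)-\ln h_v(A+o)=\min\{\ln h_v(A),\,-\ln(1-x_v(o\mid A))\}$$

is nonincreasing in $A$ by Lemma 1(a).

**LEMMA 2.** *Let $F$ have rate $\gamma$ at $A\supseteq A_0$. Suppose $F(A)$ and all $F(A+v)$ are estimated within $\gamma/(8n)$. Then the node $v$ chosen by a greedy step decreases $F$ by at least $\gamma c(v)/(2B)$.*

**Proof.** Every candidate costs more than $B/n$, so its ratio of gain to cost is estimated within $\gamma/(4B)$. The chosen node therefore has true ratio at least $\gamma/B-2\gamma/(4B)$. ∎

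We bound costs as follows. Suppose that each step in a sequence multiplies a quantity $Y$ by at most $1-c(v)/(bB)$. Suppose also that $Y\le Y_0$ before the first step and $Y\ge Y_1>0$ before the last. The last step costs at most $B$, so the sequence costs at most

$$bB\ln(Y_0/Y_1)+B. \tag{4}$$

Finally, (1) and $t_v\ge\delta$ imply

$$|\hat h_v-h_v|\le2\zeta h_v,\qquad|\ln\hat h_v-\ln h_v|\le4\zeta. \tag{5}$$

### C. Proof of Theorem 2

**LEMMA 3.** *In Algorithm 1:*

*(i) each source fails in at most $D$ rounds;*

*(ii) $\sum_v w_vt_v\le2T\delta$ at all times;*

*(iii) if $v\notin J_r$, then $q_v(A_r)\le3t_v$;*

*(iv) $c(A_r)\le2B+4B\ln(3TD)$.*

**Proof.** A source fails only if $et_v<1$. Its tolerance starts at $\delta$ and grows by a factor $e$ at each failure, which gives (i).

In each round, $\sum_{v\in J_r}w_vt_v\le\hat\Phi(A_r)\le\delta$. Step 2 therefore raises $\sum_v w_vt_v$ by at most $(e-1)\delta$, which gives (ii). Part (iii) follows from (5).

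For (iv), the inequality $\max\{\ln y,0\}\le y/e$ gives $\Phi(O)\le\pi(O)/e\le\delta/e$. By (5) and (ii), $\Phi$ is estimated within $8\zeta T\delta\le\delta/(25n)$. Before each greedy step of Step 1 we thus have $\Phi\ge0.9\delta$, and $\Phi$ has rate $\Phi/2$. By Lemma 2, the step multiplies $\Phi$ by at most $1-c(v)/(4B)$. Initially $\Phi\le2TD\delta$. Apply (4) and add $c(A_0)\le B$. ∎

From now on, $t_v$ denotes the final tolerance. Tolerances only increase, so (iii) remains valid.

**LEMMA 4.** *There is a round $r$ with the following property. If $A\supseteq A_r$ and*

$$\rho:=\ln\frac{\pi(A)}{14T\delta}\ge1,$$

*then $\pi$ has rate $\rho\,\pi(A)/10$ at $A$.*

**Proof.** For each round, define

$$\Gamma_r=\sum_{o\in O\setminus A_0}\ \sum_{i=-2D}^{2D}2^{-i}\,w\Big(J_r\cap W\big(o,\,2^ic(o)/B\big)\Big).$$

By Lemma 3(i) and Theorem 1,

$$\sum_r\Gamma_r\le D(4D+1)\sum_{o\in O}\frac{16c(o)}B\le80D^2.$$

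Fix a round $r$ with $\Gamma_r\le80D^2/T=1/D$.

Let $A$ be as in the statement. Write $\pi=\pi(A)$ and $\gamma=\rho\pi/10$, and note that $\rho\le D$. Suppose, for a contradiction, that

$$\Delta_o(A)\le\gamma c(o)/B\quad\text{for all }o\in O. \tag{6}$$

We split the sum $\pi=\sum_v w_vq_v(A)$ into three parts.

*Settled sources* are those with $q_v(A)\le e^\rho(q_v(O)+3t_v)$. By Lemma 3(ii), they contribute at most $e^\rho\cdot7T\delta=\pi/2$.

*Weak sources* are the unsettled ones with $x_v(o\mid A)\le1/2$ for all $o\in O$. By (3), each has $\sum_{o\in O}x_v(o\mid A)\ge\rho/2$. By (6), they contribute at most

$$\frac2\rho\sum_{o\in O}\Delta_o(A)\le\frac{2\gamma}\rho=\frac\pi5.$$

*Strong sources* are the rest. Let $v$ be one of them, and choose $o\in O\setminus A$ with $x_v(o\mid A)>1/2$. Since $v$ is unsettled, $q_v(A_r)\ge q_v(A)>3t_v$. Hence $v\in J_r$ and $q_v(A)>\delta$.

Let $i$ be the integer with $2^{i-1}<\gamma/q_v(A)\le2^i$. Then $|i|\le2D$, because

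$$4^{-D}\le\delta\le\gamma\le\frac{\gamma}{q_v(A)}\le\frac{De^D}{10}\le4^D.$$

By (6), $\Delta_o(A)\le(2^ic(o)/B)\,q_v(A)$, so $v\in W(o,2^ic(o)/B)$. Also, $q_v(A)<2\gamma\cdot2^{-i}$. The strong sources therefore contribute at most $2\gamma\Gamma_r\le\rho\pi/(5D)\le\pi/5$.

The three parts add up to at most $0.9\pi$, a contradiction. ∎

**Proof of Theorem 2.** By (1), $|\hat\pi-\pi|\le\zeta(\pi+\delta)$. So Step 3 ends with $\pi\le(1+\varepsilon)\delta$, and $\pi\ge(1+\varepsilon/4)\delta$ before each of its greedy steps. In every round it ends at the latest when $A\supseteq O$.

It remains to bound the cost in the round given by Lemma 4. Both rates used below are at least $\varepsilon\pi(A)/10$. The estimation error is at most $2\zeta\pi(A)\le\varepsilon\pi(A)/(80n)$, so Lemma 2 applies.

While $\rho\ge1$, a step multiplies $\pi$ by at most $\exp(-\rho c(v)/(20B))$. It therefore multiplies $\rho$ by at most $1-c(v)/(20B)$. By (4), these steps cost at most $20B\ln D+B$.

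Afterwards $\pi<14eT\delta$, and we use the rate $\pi-\delta$. A step multiplies $\pi-\delta$ by at most $1-c(v)/(2B)$. By (4), the remaining steps cost at most $2B\ln(56eT/\varepsilon)+B$.

Together with Lemma 3(iv), the total is $O(B(\ln D+\ln(1/\varepsilon)))$. Each round has at most $n$ greedy steps, and each step uses $O(n^2)$ estimates. ∎

### D. Proof of Theorem 3

Round each $\tau_v$ up to the nearest power of two, and call the result $t_v$. These tolerances stay fixed. They take at most $2D$ distinct values, and $h_v(O)=1$ for all $v$. Set

$$k=\lceil\log_2(2n)\rceil,\qquad\eta=\frac1{24D^2k^2},\qquad T=\Big\lceil\frac{\ln n}\eta\Big\rceil,\qquad\zeta=\frac\eta{100n}.$$

> **Algorithm 2: LFS with individual targets**
>
> Set $\beta_v=1$ for all $v$. For $r=1,\dots,T$:
>
> 1. Starting from $A_0$, take greedy steps on $\Phi=\sum_v\beta_v\ln h_v$ until $\hat\Phi\le\eta\beta(V)$. Call the result $A_r$.
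> 2. Let $J_r=\{v:\hat h_v(A_r)>e\}$. Double $\beta_v$ for each $v\in J_r$.
> 3. Let $Z_v=\{a\notin J_r:t_a\le t_v\}$ and $g_v(A)=h_v(A\cup Z_v)$. Starting from $A_r$, take greedy steps on $\Psi=\sum_vg_v^k$ until $\max_v\hat g_v\le5$.
>
> Return the cheapest placement obtained in Step 3.

**The targets are met.** Step 3 ends at the latest when $A\supseteq O$. By (5), it ends with $q_v(A\cup Z_v)\le6t_v$. Also by (5), every $a\in Z_v$ has $q_a(A)\le q_a(A_r)\le3t_v$.

Contract $A$ to a single node $b$, or add an isolated node $b$ if $A$ is empty. Applying (2) to the set $Z_v+b$ gives

$$1-q_v(A)\ge\big(1-q_v(A\cup Z_v)\big)\Big(1-\max_{a\in Z_v}q_a(A)\Big),$$

where an empty maximum is 0. Hence $q_v(A)\le9t_v\le18\tau_v$.

**Cost of Step 1.** We have $\Phi(O)=0$, so $\Phi$ has rate $\Phi$. It is estimated within $\eta\beta(V)/(25n)$, and it is at least $0.9\eta\beta(V)$ before each greedy step. Initially it is at most $D\beta(V)$. Lemma 2 and (4) give

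$$c(A_r)\le2B+2B\ln(2D/\eta).$$

**Failures are rare.** In each round $\beta(J_r)\le\eta\beta(V)$ before the update. So at the end, $\beta(V)\le ne^{\eta T}\le e^{2\eta T}$. Each failure doubles $\beta_v$, so each source fails in at most $3\eta T$ rounds.

**Choice of a round.** Fix $o\in O$ and a tolerance value $t$. Consider a game in which each of $2k+1$ players picks a node $a_i$ with $t_{a_i}\le t$ and receives $x_{a_i}(o\mid\{a_j:j\ne i\})$. A finite symmetric game has a symmetric mixed equilibrium [17]; call it $\nu_{o,t}$.

By Lemma 1(b), the equilibrium payoff is at most $1/(2k+1)$, and no deviation earns more. So if $S$ consists of $2k$ independent samples from $\nu_{o,t}$, then

$$\mathbb E_S\,x_v(o\mid S)\le\frac1{2k+1}\quad\text{whenever }t_v\le t.$$

Let $O_r$ be the set of $o\in O$ such that $\nu_{o,t}(J_r)>1/(4k)$ for some $t$. Take $o\in O\setminus O_r$, any source $v$, and $t=t_v$. Then $S\subseteq Z_v$ with probability at least $1/2$. Lemma 1(a) now gives

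$$x_v(o\mid A\cup Z_v)\le\frac2{2k+1}<\frac1k\quad\text{for all }v,\text{ all }A,\text{ and all }o\in O\setminus O_r. \tag{7}$$

The average of $\nu_{o,t}(J_r)$ over the rounds is at most $3\eta$. By Markov's inequality and a union bound over $t$, the average of $c(O_r)$ is at most $B\cdot2D\cdot4k\cdot3\eta=B/(kD)$. Fix a round with $c(O_r)\le B/(kD)$.

**Cost of Step 3 in this round.** Consider the placement $A$ before a greedy step, and let $M=\max_vg_v(A)$. Then $4\le M\le e^D$. Call $v$ a *top* source if $g_v\ge M/2$. The other sources contribute at most $n2^{-k}M^k\le\Psi/2$ to $\Psi$. Since $\Psi\le(2M)^k$ and $2M\le(M/2)^3$,

$$\ln\Psi\le2kD,\qquad\ln\Psi\le3k\ln g_v\ \text{ for every top source }v.$$

Call a top source *weak* if $x_v(o\mid A\cup Z_v)\le1/k$ for all $o\in O$, and *strong* otherwise. One of the two kinds contributes at least $\Psi/4$.

Let $v$ be weak, and write $x_o=x_v(o\mid A\cup Z_v)$. Since $g_v\ge2$ and $x_o\le1/k\le1/2$, adding $o$ multiplies $g_v^k$ by exactly $(1-x_o)^k$, which is at most $1-kx_o/2$. By (3), $\sum_{o\in O}x_o\ge\frac12\ln g_v$. The gains of the nodes of $O$ on this term therefore sum to at least

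$$g_v^k\cdot\frac k4\ln g_v\ \ge\ \frac{g_v^k\ln\Psi}{12}.$$

If the weak sources contribute at least $\Psi/4$, then $\Psi$ has rate $\Psi\ln\Psi/48$.

Let $v$ be strong. By (7), some node of $O_r$ has $x_v(o\mid A\cup Z_v)>1/k$. Adding it lowers $g_v^k\ge4$ to at most $\max\{1,g_v^k/e\}\le g_v^k/2$. If the strong sources contribute at least $\Psi/4$, the gains of the nodes of $O_r$ sum to at least $\Psi/8$. Since $c(O_r)\le B/(kD)$, the function $\Psi$ then has rate $kD\Psi/8\ge\Psi\ln\Psi/16$.

In both cases $\Psi$ has rate $\Psi\ln\Psi/48\ge\Psi/48$. By (5), its estimation error is at most $4k\zeta\Psi\le\Psi/(400n)$. By Lemma 2, each step multiplies $\ln\Psi$ by at most $1-c(v)/(96B)$. Before each step, $k\le\ln\Psi\le2kD$. By (4), Step 3 costs at most $96B\ln(2D)+B$.

The total cost is $O(B\ln(Dk))=O(B\ln\ln(n/\delta))$. ∎

### E. Proof of Theorem 4

Take a set cover instance with $m$ elements, a family $\mathcal H$ of sets, and $I$ element–set incidences. For some constant $a'>0$, it is NP-hard to approximate the smallest cover within a factor $a'\ln(m+|\mathcal H|)$ [8].

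**A graph whose cuts count covered elements.** The multigraph $G_0$ has a node for each element, a node for each set, a source $s$, and a node $z$. For each incidence $u\in H$, add a path of three new edges $z-u-H-s$. For each element $u$, add two edges $u-s$.

Suppose $X\subseteq\mathcal H$ covers $\kappa(X)$ elements. We claim that the minimum cut between $s$ and $X+z$ has size $I+2\kappa(X)$.

Let $U$ be the side containing $s$. A path $z-u-H-s$ crosses the cut three times if $u\in U$ and $H\notin U$, and once otherwise. Beyond these $I$ crossings, each covered element $u$ adds at least two more. If $u\notin U$, these are its own two edges to $s$. If $u\in U$, they lie on its path through a set of $X$. Equality holds when $U$ consists of $s$, the sets outside $X$, and the uncovered elements. This proves the claim.

**The network.** Let $n=m+|\mathcal H|+2$. Form $G$ by replacing each edge of $G_0$ with $n$ parallel edges and adding one edge from $s$ to every other node. A cut whose side $U$ contains $s$ then has size

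$$n\cdot\mathrm{cut}_{G_0}(U)+(n-|U|).$$

Each edge is live with probability $1-\phi$, where $\phi=4^{-n}$. Parallel edges may be merged into one without changing the model. All source weight is on $s$. The node $z$ costs 0, the set nodes cost 1, and all other nodes have infinite cost.

**Evaluation.** The value $q_v(A)$ is trivial if $v\in A$ or $A=\emptyset$. Otherwise, consider the cuts separating $v$ from $A$, and fix which of the two lies on the side $U$ of $s$. By submodularity, the sets $U$ minimizing $\mathrm{cut}_{G_0}$ are closed under union. The largest of them is the unique minimizer in $G$.

So $G$ has $j\in\{1,2\}$ minimum cuts between $v$ and $A$, and $j=1$ when $v=s$. Both $j$ and the minimum size $\lambda$ can be found by maximum flow. A miss occurs exactly when some separating cut has no live edge. Distinct cuts have distinct edge sets, because $G$ is connected. Inclusion–exclusion and a union bound give

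$$(j-\phi)\phi^\lambda\le q_v(A)\le j\phi^\lambda+2^n\phi^{\lambda+1}=(j+2^{-n})\phi^\lambda.$$

Thus $j\phi^\lambda$ approximates $q_v(A)$ to relative error $2^{-n}$.

**The gap.** Let $L=n(I+2m)$ and $\delta=2\phi^L$. If $X$ is a cover, then $\lambda\ge L$ for the placement $X+z$, so $\pi(X+z)\le\delta$. If $X$ is not a cover, then $\lambda\le L-1$, so

$$\pi(X)\ge\pi(X+z)\ge\phi^{L-1}>2^n\delta.$$

The instance has polynomial size, $\delta\le1/n$, and $\ln\ln(1/\delta)=O(\ln n)$.

Run the supposed algorithm for $B=1,\dots,|\mathcal H|$, cutting each run off at its time bound, and keep the smallest cover returned. When $B$ is the optimal cover size, the output is a cover of size at most $aB\ln\ln(1/\delta)=O(aB\ln n)$. For small enough $a$, this implies P = NP. ∎
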